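\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\la}{\lambda}
\newcommand{\MDA}{{\rm MDA}}
\newcommand{\Lim}{{\rm Lim}}
\newcommand{\var}{{\rm var}}
\newcommand{\C}{\mathcal C}
\newcommand{\std}{\stackrel{d}{\rightarrow}}
\allowdisplaybreaks

\begin{document}
\title[Limit laws of the maxima of independent random walks]{Complete monotonicity and the limit laws of the maxima of independent random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

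\begin{abstract}
We ask which laws arise as limits of the linearly normalized maximum of $p_n\to\infty$ iid random walks of length $n$ when no growth rate is imposed on $p_n$. If the step distribution has finite variance and lies in a maximum domain of attraction, then for every non-degenerate limit $G$ the function $-\log G$ is completely monotone to the right of the left endpoint of $G$. Conversely, we construct one subexponential step distribution in the Gumbel domain for which every such $G$ is the limit for a suitable sequence $(p_n)$, and a second one with an everywhere finite moment generating function. Neither assumption of the first statement can be dropped.
\end{abstract}
\maketitle

\section{Introduction}
Let $S_n=X_1+\cdots+X_n$ be a random walk whose iid steps have distribution $F$. We write $X$ for a generic step, $F_n$ for the distribution of $S_n$ and $\ov F_n=1-F_n$ for its tail. Take independent copies $S_{n1},S_{n2},\ldots$ of $S_n$ and put $M_{n,p}=\max_{i\le p}S_{ni}$. Our subject is the relation
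\begin{equation}\label{eq:conv}
c_n^{-1}(M_{n,p_n}-d_n)\std Y\sim G\,,\qquad n\to\infty\,,
\end{equation}
where $p=p_n\to\infty$ are integers, $c_n>0$, $d_n\in\R$, and $G$ is non-degenerate. We denote by $\Lim(F)$ the set of all $G$ which appear in \eqref{eq:conv} for some choice of $(p_n,c_n,d_n)$.

Mikosch and Yslas \cite{MY} prove \eqref{eq:conv} with a Gumbel or Fr\'echet limit for those growth rates of $p_n$ at which $\ov F_n$ can be replaced by a normal tail or by $n\ov F$. For many $F$ these rates leave a gap. We ask for the counterpart of the Fisher--Tippett theorem: {\em if $F$ lies in a maximum domain of attraction (MDA) and $p_n$ is arbitrary, which limits are possible?}

For steps with finite variance the answer is an infinite-dimensional family. Let $\C$ be the class of non-degenerate distribution functions of the form
\begin{equation}\label{eq:class}
G(x)=\exp\Big(-\int_{(0,\infty)}e^{-\theta x}\,\nu(d\theta)\Big)\,,\quad x>\ell\,,\qquad G(x)=0\,,\quad x<\ell\,,
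\end{equation}
where $\ell\in[-\infty,\infty)$ and $\nu$ is a measure for which the integral is finite when $x>\ell$. We prove the following.
\begin{itemize}
\item If $F$ has finite variance and belongs to any of the three MDAs, then every limit in \eqref{eq:conv}, even along a subsequence, belongs to $\C$ (Theorem~\ref{thm:nec}).
\item There is a subexponential $F$ on $(0,\infty)$ in the Gumbel MDA with $\Lim(F)=\C$. There is also an $F$ on $(0,\infty)$ in the Gumbel MDA with all exponential moments finite and $\Lim(F)=\C$ (Theorems~\ref{thm:sub} and~\ref{thm:light}).
\end{itemize}
Hence the union of the sets $\Lim(F)$ over all finite-variance $F$ in an MDA is exactly $\C$. This class contains no Weibull extreme value distribution, but it contains all Fr\'echet distributions. Thus light-tailed steps whose own maxima are asymptotically Gumbel can produce a Fr\'echet limit of any index.

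The first statement assumes neither a density nor an exponential moment, and its proof does not evaluate any large deviation probability. We show instead that the alternating differences of $\ov F_n$ are asymptotically non-negative. The converse statements rest on a different idea. We shape the tail of $F$ so that a continuum of ways of sharing a deviation between one large step and the remaining steps have comparable probabilities. Each of them contributes one exponential to \eqref{eq:class}.

Section~\ref{sec:prelim} contains what we need about domains of attraction and the class $\C$. In Section~\ref{sec:ld} we prove three lemmas on large deviations at arbitrary levels. The theorems are stated and proved in Section~\ref{sec:main}. There we also show that neither assumption on $F$ can be dropped (Section~\ref{subsec:sharp}) and discuss earlier work (Section~\ref{subsec:related}).

\section{Preliminaries I}\label{sec:prelim}
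\subsection{Maximum domains of attraction}\label{subsec:mda}
We write $\Lambda$, $\Phi_\alpha$, $\Psi_\alpha$ for the Gumbel, Fr\'echet and Weibull extreme value distributions, $\Phi$ for the standard normal distribution, and $x_F$ for the right endpoint of $F$. The following facts are classical; see \cite{EKM}, Chapter~3. If $F\in\MDA(H)$, there is a positive function $a$ such that
\begin{equation}\label{eq:gpd}
\lim_{y\uparrow x_F}\frac{\ov F(y+x\,a(y))}{\ov F(y)}=g(x)=
\begin{cases}e^{-x},&H=\Lambda,\\ (1+x)_+^{-\alpha},&H=\Phi_\alpha,\\ (1-x)_+^{\alpha},&H=\Psi_\alpha,\end{cases}
\qquad x\in\R\,,
\end{equation}
with $0^{-\alpha}=\infty$. The convergence is uniform for $x\ge0$. Moreover, $F$ has no atom at $x_F$, and $\ov F(y-)/\ov F(y)\to1$ as $y\uparrow x_F$. We call a distribution {\em lattice} if it is concentrated on some set $b+h\mathbb Z$. It follows that a lattice distribution in an MDA has $x_F=\infty$ and $\E[e^{\theta X}]=\infty$ for all $\theta>0$.

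If $F\in\MDA(\Psi_\alpha)$, then $F_r\in\MDA(\Psi_{r\alpha})$ for every $r\ge1$. This is Karamata's Tauberian theorem (\cite{BGT}, Theorem 1.7.1$'$) applied to the Laplace transform of $x_F-X$ and to its $r$th power.

Finally, let $F$ be a distribution on $(0,\infty)$ with positive hazard rate $q$, that is, $\ov F=e^{-Q}$ with $Q(x)=\int_0^xq(y)\,dy$. If $a=1/q$ is locally absolutely continuous and $a'(x)\to0$ as $x\to\infty$, then $F\in\MDA(\Lambda)$ and all moments of $F$ are finite. This is the {\em von Mises condition}.

\subsection{Distributions with a completely monotone exponent}
For $k\ge1$ and $h>0$ put
\[
D_h^kf(x)=\sum_{j=0}^k(-1)^j\binom kj f(x+jh)\,.
\]
By Bernstein's theorems (\cite{Widder}, Chapter IV), a function $f:(\ell,\infty)\to[0,\infty)$ is the Laplace transform of a measure on $[0,\infty)$ if and only if $D_h^kf\ge0$ for all $k$ and $h$. Such a function is called {\em completely monotone}. Thus a non-degenerate $G$ with left endpoint $\ell$ belongs to $\C$ if and only if $-\log G$ is completely monotone on $(\ell,\infty)$. We will often use that $|D_h^kf|\le2^kf$ when $f$ is non-negative and non-increasing.

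\begin{example}
The Dirac measure $\nu=\varepsilon_1$ and $\ell=-\infty$ give $\Lambda$. The measure $\nu(d\theta)=\theta^{\alpha-1}d\theta/\Gamma(\alpha)$ gives $\Phi_\alpha$ if $\ell=0$, and the law of $\max(Y,\ell)$, $Y\sim\Phi_\alpha$, if $\ell>0$. A measure with two atoms gives the two-component extreme value distribution of hydrology \cite{RFV}. The distribution $\exp(-1/\log x)$, $x>1$, whose tail is slowly varying, also belongs to $\C$.
\end{example}

We call $G$ {\em elementary} if
\begin{equation}\label{eq:elem}
-\log G(t)=T_w(t):=\int_{1/A}^Ae^{-\theta t}w(\theta)\,d\theta\,,\qquad t\in\R\,,
\end{equation}
for some $A>1$ and a strictly positive $w\in C^2[1/A,A]$. In this context $\Delta(\theta)$ denotes the distance from $\theta$ to $[1/A,A]$.

\begin{lemma}\label{lem:dense}
There are elementary distributions $G_1,G_2,\ldots$ such that, for any $F$, the inclusion $\{G_1,G_2,\ldots\}\subset\Lim(F)$ implies $\C\subset\Lim(F)$.
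\end{lemma}
\begin{proof}
Let $G$ be as in \eqref{eq:class}. Let $\nu_m$ be the restriction of $\nu$ to $[1/m,m]$, plus the measure $e^{m\ell}\varepsilon_m$ if $\ell>-\infty$. Then $\exp(-\int e^{-\theta x}\nu_m(d\theta))\to G(x)$ for all $x\ne\ell$. Each $\nu_m$ is a weak limit of measures with positive smooth densities on a fixed interval $[1/A,A]$. Hence $G$ is a weak limit of elementary distributions. Choose $(G_j)$ dense among the elementary distributions in the L\'evy metric.

It remains to see that a non-degenerate weak limit $G$ of distributions $G^{(i)}\in\Lim(F)$ lies in $\Lim(F)$. Choose $n_1<n_2<\cdots$ such that, for $n\ge n_i$, the sequences belonging to $G^{(i)}$ satisfy $p_n\ge i$ and give a normalized maximum within L\'evy distance $1/i$ of $G^{(i)}$. Using these sequences for $n_i\le n<n_{i+1}$, we obtain \eqref{eq:conv}.
\end{proof}

\section{Preliminaries II: large deviations at arbitrary levels}\label{sec:ld}
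\subsection{Differences of tails}
We begin with a single step. The important feature of the next bound is its uniformity in $h$.

\begin{lemma}\label{lem:one}
Let $F\in\MDA(H)$ and $k\ge1$. If $H=\Psi_\alpha$, assume $\alpha>k$. For all $\epsilon,\delta>0$ there is $K<x_F$ such that
\[
D_h^k\ov F(y)\ge-\epsilon\,\ov F(y-\delta h)\,,\qquad y\ge K\,,\quad h>0\,.
\]
\end{lemma}
\begin{proof}
The bound is trivial for $y\ge x_F$. If the lemma is false, the bound fails for a sequence $(y_i,h_i)$ with $y_i\uparrow x_F$ and $h_i/a(y_i)\to t\in[0,\infty]$. The function $g$ in \eqref{eq:gpd} is $C^k$ on $[0,\infty)$ with $(-1)^kg^{(k)}\ge0$. If $t<\infty$, we therefore have $D_{h_i}^k\ov F(y_i)/\ov F(y_i)\to D_t^kg(0)\ge0$. If $t=\infty$, then $\ov F(y_i-\delta h_i)/\ov F(y_i)\to\infty$ because $g(-\infty)=\infty$. Both conclusions contradict the choice of $(y_i,h_i)$.
\end{proof}

The bound extends to long sums when $h$ is at least of the order of their standard deviation.

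\begin{lemma}\label{lem:sum}
Let $F$ belong to an MDA, with $\E[X]=0$ and $\var(X)=1$. Let $m=m_n\to\infty$ and $h=h_n$ satisfy $\liminf h/\sqrt m>0$. For all $k\ge1$ and $\epsilon,\delta>0$ there is $K>0$ such that, for large $n$,
\[
D_h^k\ov F_m(y)\ge-\epsilon\,\ov F_m(y-\delta h)\,,\qquad y\ge K\sqrt m\,.
\]
\end{lemma}
\begin{proof}
With $\kappa=\P(X\ge0)>0$ we have $\ov F_{m-1}\le\ov F_m/\kappa$. Since $x^2\ov F(x)\to0$, we can choose $b=b_m\to\infty$ with $b=o(\sqrt m)$ and $m\ov F(b)\to0$. Fix $\eta>0$ such that $v=\eta\sqrt m$ satisfies $b\le v\le\delta h/2$ for large $n$. Write $\ov F_m=U+V$, where
\[
U(y)=\P\big(S_m>y,\ \max_{i\le m}X_i\le b\big)\,.
\]
Let $K\ge\eta$ and $y\ge K\sqrt m$.

We first bound $U$. Let $(\wt S_j)$ be a random walk whose steps $\wt X_i$ have the law of $X$ given $X\le b$. Then $\E[\wt X_i]\le0$ and, for large $n$, $\E[\wt X_i^2]\le2$. Let $\phi$ be the continuous function which is $0$ on $(-\infty,y-v]$, $1$ on $[y,\infty)$ and linear in between. Then
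\begin{align*}
y\,\P(\wt S_m>y)&\le\E[\wt S_m\phi(\wt S_m)]=m\,\E[\wt X_m\phi(\wt S_m)]\\
&\le m\,\E\big[\wt X_m\big(\phi(\wt S_m)-\phi(\wt S_{m-1})\big)\big]
\le\frac{2m}v\,\P(\wt S_{m-1}>y-v-b)\,.
\end{align*}
In the last step we used that $\phi$ has Lipschitz constant $1/v$ and that both values of $\phi$ vanish if $\wt S_{m-1}\le y-v-b$. Multiplication by $F(b)^m$ gives
\begin{equation}\label{eq:U}
|D_h^kU(y)|\le2^kU(y)\le\frac{2^{k+1}}{\eta K\kappa}\,\ov F_m(y-\delta h)\,.
\end{equation}

If $x_F<\infty$, then $V=0$ for large $n$ and we are done. Otherwise Lemma~\ref{lem:one} applies to $F$. Put $R_i=S_m-X_i$ and $B_i=\{X_j\le b\text{ for all }j<i\}$. Decomposing according to the first step which exceeds $b$, we get
\[
V(t)=\sum_{i=1}^m\E\big[\ov F\big(\max(t-R_i,b)\big);B_i\big]\,,\qquad t\in\R\,.
\]
Let $C_i=\{y-R_i\ge b+\delta h/2\}$. By Lemma~\ref{lem:one}, for large $n$ the events $B_i\cap C_i$ contribute to $D_h^kV(y)$ at least
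\[
-\frac\epsilon2\sum_{i=1}^m\E\big[\ov F(y-\delta h/2-R_i);B_i\cap C_i\big]\ge-\frac\epsilon2\,V(y-\delta h/2)\ge-\frac\epsilon2\,\ov F_m(y-\delta h)\,.
\]
The contribution of the events $B_i\setminus C_i$ is in absolute value at most
\[
2^km\ov F(b)\,\ov F_{m-1}(y-b-\delta h/2)\le2^k\kappa^{-1}m\ov F(b)\,\ov F_m(y-\delta h)\,.
\]
Since $m\ov F(b)\to0$, the lemma follows by choosing $K$ large in \eqref{eq:U}.
\end{proof}

\subsection{The overshoot of a conditioned sum}
On scales smaller than $\sqrt n$ we will cut the walk into many blocks and use their exchangeability.

\begin{lemma}\label{lem:exch}
Let $Z_n=W_{n1}+\cdots+W_{nr_n}+R_n$, where $r_n\to\infty$, the $W_{ni}$ are iid for each $n$, and $R_n$ is independent of them. Assume that the law of $W_{n1}$ converges weakly to a distribution $\pi$ on $\R$. Assume further that, conditionally on $Z_n>0$,
\[
(Z_n,W_{n1})\std(Z,W)\quad\text{in }[0,\infty]\times[-\infty,\infty]\,,\qquad 0<Z<\infty\text{ a.s.}
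\]
Then $W>-\infty$ a.s., and the following statements hold.
\begin{enumerate}
\item If $\pi$ is not lattice, then $z\mapsto\P(Z>z,W<x_\pi)$ is completely monotone on $(0,\infty)$.
\item If $\pi$ is lattice and $\int e^{\theta s}\pi(ds)=\infty$ for all $\theta>0$, then $\P(W<x_\pi)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The probability $\P(Z_n>0\mid W_{n1}=s)$ is non-decreasing in $s$. The conditioning therefore makes $W_{n1}$ stochastically larger, and $W>-\infty$ a.s.

Along a subsequence, the conditional law of $(Z_n,W_{n1},W_{n2},\ldots)$, padded with zeros, converges in the compact product space to the law of some $(Z,W_1,W_2,\ldots)$. The pairs $(Z,W_i)$, $i\ge1$, are exchangeable. By de Finetti's theorem, the empirical distributions of $(W_i)$ converge a.s.\ to a random distribution $\rho$, and given $(Z,\rho)$ the $W_i$ are iid with law $\rho$. In particular, given $\rho$, the variables $W_1$ and $Z$ are independent. We write $\zeta$ for the conditional law of $Z$ given $\rho$. Note that $\rho$ is a function of $(W_i)_{i\ge2}$.

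Let $W_n'$ be an independent copy of $W_{n1}$ and put $Z_n'=Z_n-W_{n1}+W_n'$. The law of
\[
\big(W_{n1},W_n',Z_n,Z_n',(W_{ni})_{i\ge2}\big)\,,
\]
restricted to $\{Z_n>0,Z_n'>0\}$, is invariant under the exchange of $(W_{n1},Z_n)$ with $(W_n',Z_n')$. We divide by $\P(Z_n>0)$ and integrate continuous functions with compact support in $\R^2\times(0,\infty)^2\times[-\infty,\infty]^{\mathbb N}$. This shows that the limit has the same invariance. Conditioning on $\rho$, we find that a.s.\ the measure $\rho(ds)\pi(ds')\zeta(dz)$, restricted to $\{s\in\R,\ z-s+s'>0\}$, is invariant under $(s,s',z)\mapsto(s',s,z-s+s')$. We apply this to the sets $B\times(t,\infty)$ with $B\subset\{s<s'\}$. Almost surely, for all $t\ge0$,
\begin{equation}\label{eq:balance}
\ov\zeta(t)\,\rho(ds)\,\pi(ds')=\ov\zeta(t+s'-s)\,\pi(ds)\,\rho(ds')\quad\text{on }\{-\infty<s<s'<\infty\}\,.
\end{equation}

Fix a realization which satisfies \eqref{eq:balance}, $\zeta(0,\infty)=1$ and $\rho(-\infty,x_\pi)>0$. Define
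\[
\mathcal U=\{u>0:\ \ov\zeta(t+u)=\ov\zeta(t)\,\ov\zeta(u)\text{ for all }t\ge0\}\,.
\]
Compare \eqref{eq:balance} for rational $t$ with \eqref{eq:balance} for $t=0$. By right-continuity, $s'-s\in\mathcal U$ for $\pi\otimes\rho$-almost all real $s<s'$. For $t=0$ the left side of \eqref{eq:balance} is a non-zero measure. Hence some $u\in\mathcal U$ has $\ov\zeta(u)>0$, and $\ov\zeta(ju)=\ov\zeta(u)^j$ shows that $\ov\zeta$ never vanishes.

By \eqref{eq:balance} and symmetry, $\rho\otimes\pi$ and $\pi\otimes\rho$ then have the same null sets in $\R^2$ off the diagonal. If $B\subset\R$ and $\rho(B)=0$, this gives $\pi(B)\rho(\R\setminus B)=0$, so $\pi(B)=0$. Thus $\pi\ll\rho$, and
\begin{equation}\label{eq:diff}
s'-s\in\mathcal U\qquad\text{for $\pi\otimes\pi$-almost all }s<s'\,.
\end{equation}
Since $\ov\zeta>0$, the set $\mathcal U$ is closed under sums and positive differences, so it is the positive part of a subgroup of $\R$. On $\mathcal U$ the function $-\log\ov\zeta$ is additive, non-decreasing and unbounded. Hence $\ov\zeta(u)=e^{-\theta u}$ on $\mathcal U$ for some $\theta>0$.

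If $\pi$ is not lattice, then $\mathcal U$ is dense in $(0,\infty)$ by \eqref{eq:diff}, and $\zeta$ is exponential. Therefore
\[
\P(Z>z,W<x_\pi)=\E\big[\rho(-\infty,x_\pi)\,\ov\zeta(z)\big]
\]
is a mixture of exponential functions. If $\pi$ is lattice, fix an atom $s$ of $\pi$. Then $\rho\{s\}>0$, and \eqref{eq:balance} gives $\rho\{s'\}=e^{\theta(s'-s)}\pi\{s'\}\rho\{s\}/\pi\{s\}$ for all atoms $s'>s$ of $\pi$. Summation yields $\int e^{\theta s'}\pi(ds')<\infty$. Under the assumption in (2) this is impossible, so $\rho(-\infty,x_\pi)=0$ a.s.
\end{proof}

\subsection{The normal approximation}
The only precise large deviation result that we borrow is a consequence of Linnik's theorem on zones of normal convergence. It is used in Section~\ref{subsec:sub}.

\begin{proposition}[Linnik; see \cite{IL} and \cite{Petrov}, Section VIII.3]\label{prop:linnik}
Assume $\E[X]=0$, $\var(X)=1$ and $\E[\exp(|X|^\beta)]<\infty$ for some $\beta>0$. Then there is $\gamma>0$ such that $\P(S_n>y\sqrt n)/\ov\Phi(y)\to1$ uniformly for $0\le y\le n^\gamma$.
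\end{proposition}

\section{Main results}\label{sec:main}
\subsection{Complete monotonicity for arbitrary growth rates}

\begin{theorem}\label{thm:nec}
Assume that $\var(X)<\infty$ and that $F$ belongs to $\MDA(\Lambda)$, $\MDA(\Phi_\alpha)$ or $\MDA(\Psi_\alpha)$. If \eqref{eq:conv} holds along a subsequence, with $p_n\to\infty$ and $G$ non-degenerate, then $G\in\C$.
\end{theorem}
\begin{proof}
We may assume $\E[X]=0$ and $\var(X)=1$. All limits are taken along the subsequence. Let $\ell$ be the left endpoint of $G$ and $T=-\log G$. At continuity points $x>\ell$ we have
\[
T_n(x):=p\,\ov F_n(d_n+c_nx)\to T(x)<\infty\,.
\]
It suffices to prove that $T$ is completely monotone on $(x_0,\infty)$ for every continuity point $x_0>\ell$ with $T(x_0)>0$. After a change of $d_n$ we have $x_0=0$. We must show $D_h^kT(x)\ge0$ for fixed $k\ge1$ and $h,x>0$. By right-continuity we may assume that $x,x+h,\ldots,x+kh$ are continuity points. Put $\delta=x/h$ and let $\epsilon>0$. After passing to a further subsequence, one of three cases occurs.

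\smallskip
{\em Case 1: $\liminf c_n/\sqrt n>0$.} Since $\ov F_n(d_n)\to0$, the central limit theorem gives $d_n/\sqrt n\to\infty$. Lemma~\ref{lem:sum} with $m=n$ and increment $hc_n$ yields $D_h^kT_n(x)\ge-\epsilon T_n(0)$ for large $n$. Now let $n\to\infty$ and $\epsilon\downarrow0$.

\smallskip
{\em Case 2: $c_n\to0$.} Take $r>k/\alpha$ if $F\in\MDA(\Psi_\alpha)$, and $r=1$ otherwise. Then Lemma~\ref{lem:one} applies to $F_r$ and gives a constant $K$. Choose $K'>K$ with $\ov F_r(K')>0$ and put $Y_n=d_n+c_nx-S_{n-r}$. Since $T_n(x+t)=p\,\E[\ov F_r(Y_n+c_nt)]$, we have
\[
D_h^kT_n(x)\ge-\epsilon T_n(0)-2^kp\,\P(Y_n<K)\,.
\]
The last term tends to zero, because $T(\infty)=0$ and hence
\[
p\,\P(Y_n<K)\,\ov F_r(K')\le T_n\big(x+(K'-K)/c_n\big)\to0\,.
\]

\smallskip
{\em Case 3: either $c_n\to c\in(0,\infty)$, or $c_n\to\infty$ and $c_n=o(\sqrt n)$.} In the first situation we may assume $c_n=c$, and we put $m=1$. In the second we put $m=[c_n^2]$. Define
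\[
Z_n=\frac{S_n-d_n}{c_n}\,,\qquad W_{ni}=\frac{S_{mi}-S_{m(i-1)}}{c_n}\,,\quad i\le r_n=[n/m]\,.
\]
Then $r_n\to\infty$, and the law of $W_{n1}$ converges to $\pi$, where $\pi$ is the law of $X/c$ or $\Phi$, respectively. Along a subsequence, $(Z_n,W_{n1})$ conditioned on $Z_n>0$ converges in distribution to some $(Z,W)$. We have $\P(Z>z)=T(z)/T(0)$ for $z\ge0$, so $0<Z<\infty$ a.s. Recall that a lattice distribution in an MDA has no positive exponential moment. By Lemma~\ref{lem:exch}, the function $\P(Z>z,W<x_\pi)$ is therefore completely monotone. As $W\le x_\pi$, it remains to show that
\[
D_h^kf(x)\ge0\qquad\text{for }f(z)=\P(Z>z,W=x_\pi)\,.
\]

Suppose $x_\pi<\infty$. Then $m=1$ and $x_F<\infty$. Fix $\gamma>0$ with $-\gamma/c>\ell$. For $\eta>0$,
\[
p\,\P(Z_n>0,X_1>x_F-\eta)\le\ov F(x_F-\eta)\,p\,\ov F_{n-1}(d_n-x_F)\le\frac{\ov F(x_F-\eta)}{\ov F(x_F-\gamma)}\,T_n(-\gamma/c)\,.
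\]
The sequence $T_n(-\gamma/c)$ is bounded and $F$ has no atom at $x_F$. Letting $n\to\infty$ and $\eta\downarrow0$, we obtain $f=0$.

Suppose $x_\pi=\infty$. The variable $Y_n=W_{n1}-Z_n$ is independent of $W_{n1}$. Hence
\[
f_{n,K}(z):=\P(Z_n>z,Y_n>K)=\E\big[\ov F_m(c_n(Y_n+z));Y_n>K\big]\,.
\]
If $m=1$, then $x_F=\infty$ and we apply Lemma~\ref{lem:one} inside the expectation. If $m\to\infty$, we apply Lemma~\ref{lem:sum}. For large $K$ and $n$ we get
\[
D_h^kf_{n,K}(x)\ge-\epsilon f_{n,K}(0)\ge-\epsilon\,\P(Z_n>0)\,.
\]
Divide by $\P(Z_n>0)$, let $n\to\infty$, and then let $K\to\infty$, avoiding the atoms of $W-Z$. Since $W-Z=\infty$ exactly when $W=\infty$, this gives $D_h^kf(x)\ge-\epsilon$. As $\epsilon$ was arbitrary, the proof is complete.
\end{proof}

\subsubsection{The extreme values of the walks and of the blocks of one walk.}
\begin{corollary}
Assume the conditions of Theorem~\ref{thm:nec}.
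\begin{enumerate}
\item The limit $G$ is analytic and strictly increasing on $(\ell,\infty)$. In particular, it is neither discrete nor of the type $\Psi_\alpha$.
\item Along the same subsequence, $\sum_{i=1}^p\varepsilon_{c_n^{-1}(S_{ni}-d_n)}$ converges in distribution on $(\ell,\infty)$ to a Poisson process with intensity $\int\theta e^{-\theta x}\nu(d\theta)$.
\item If $r_n\to\infty$ and $k_n=[n/r_n]\to\infty$, then every non-degenerate limit law of the linearly normalized block maximum $\max_{i\le k_n}(S_{r_ni}-S_{r_n(i-1)})$ belongs to $\C$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (1) follows from \eqref{eq:class}, since $\nu\ne0$. Part (2) follows from $T_n\to T$ on $(\ell,\infty)$ and the Poisson limit theorem for row-wise iid arrays (\cite{Resnick}, Theorem~5.3). For (3), apply Theorem~\ref{thm:nec} along a subsequence on which $r_n$ is strictly increasing.
\end{proof}

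\subsection{All limits from one subexponential distribution}\label{subsec:sub}
Recall that $F$ on $(0,\infty)$ is subexponential if and only if $\limsup_{x\to\infty}\ov F_2(x)/\ov F(x)\le2$; see \cite{EKM}, Lemma~1.3.4. We stress that $\Lim(F)$ is defined by convergence along all integers $n$.

\begin{theorem}\label{thm:sub}
For every $\tau\in(0,1)$ there is a subexponential distribution $F\in\MDA(\Lambda)$ on $(0,\infty)$ with $-\log\ov F(x)\sim x^\tau$ as $x\to\infty$ and $\Lim(F)=\C$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:nec} and Lemma~\ref{lem:dense}, the last assertion will follow once $G_j\in\Lim(F)$ for all $j$.

\smallskip
{\em Step 1: construction.} We modify the hazard rate $q_0(x)=\tau x^{\tau-1}$ on a sparse family of intervals, always keeping $q\ge q_0$. Write $a=1/q$, $a_0=1/q_0$ and $\chi=\tau(1-\tau)$. For $1\le j\le n$ define $u=u_{nj}$ and $J_{nj}$ by
\[
u^\chi=(n^2+j)^2\,,\qquad J_{nj}=[u-nu^{1-\tau},\,u+nu^{1-\tau}]\,.
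\]
After the map $x\mapsto x^\tau$, the interval $J_{nj}$ has length $O(n)$, while $u_{nj}^\tau$ has distance at least $n^2$ from the other points of this form. So, for large $n$, these intervals are disjoint and $J_{nj}\subset(n,\infty)$. Put
\[
\la=\log n\,,\qquad\sigma_n^2=\var(\min(X,n))\,,\qquad s=\sigma_n\sqrt{n-1}\,,\qquad c=s/\la\,.
\]
The number $\sigma_n$ depends only on modifications with first index smaller than $n$, so the construction is recursive. Whatever the modifications are, $\sigma_n$ stays in a fixed compact subset of $(0,\infty)$, because $q\ge q_0$ with equality on $(0,1]$.

Let $A,w$ belong to $G_j$ as in \eqref{eq:elem}, and write $x(\theta)=u-s\la\theta$. Set
\begin{equation}\label{eq:q}
q(x(\theta))=\frac1c\Big(\theta+\frac{w'(\theta)}{\la^2w(\theta)}\Big)\,,\qquad 1/A\le\theta\le A\,,
\end{equation}
and continue $q$ as a constant on $[x(1/A),u]$. Moving away from $[x(A),u]$ in either direction, let $a$ grow linearly at rate $1/\la$ until it meets $a_0$.

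Fix $j$ and let $n\to\infty$. On $[x(A),u]$ we have $a\asymp c$ and $a'=O(\la^{-2})$. On $J_{nj}$ we have $a_0\sim a_0(u)\ge u^{1-\tau}\ge n^4$. Hence the linear pieces have length $O(\la u^{1-\tau})$ and end inside $J_{nj}$. The integral of $q$ over the modified part is $O(\la^2)+O(\la\log u)=O(\la^2)$. Consequently there is $n_j\ge j$, not depending on the other modifications, such that for $n\ge n_j$ the above is well defined and
\begin{equation}\label{eq:bounds}
q_0\le q\le n^{-1/3}\ \text{ and }\ |a'|\le1/\la\ \text{ on }J_{nj}\,,\qquad\int_{J_{nj}}(q-q_0)\le\la^3\,.
\end{equation}
We carry out the modification for all pairs $(n,j)$ with $n\ge n_j$ and put $q=q_0$ elsewhere. The von Mises condition holds, so $F\in\MDA(\Lambda)$.

\smallskip
{\em Step 2: tail bounds and subexponentiality.} Write $x^*=x-x^{1-\tau}$. The interval $[0,x]$ meets $O(x^{\chi/2})$ of the $J_{nj}$, and for large $x$ the interval $[x^*,x]$ meets at most one. By \eqref{eq:bounds} there is $\beta>0$ such that, as $x\to\infty$,
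\begin{equation}\label{eq:Q}
0\le Q(x)-x^\tau=o(x^\chi)\,,\qquad Q(x)-Q(x^*)=O(\log^3x)\,,\qquad q(x)=O(x^{-2\beta})\,.
\end{equation}
We claim that, for large $x$ and $2\le m\le x^{\chi/4}$,
\begin{equation}\label{eq:nojump}
\P\big(S_m>x,\ \max_{i\le m}X_i\le x^*\big)\le\ov F(x)\exp(-x^\chi/2)\,.
\end{equation}
Among vectors in $[0,x^*]^m$ with sum at least $x$, the concave function $\sum x_i^\tau$ is minimal at $(x^*,x^{1-\tau},0,\ldots,0)$. So the event in \eqref{eq:nojump} implies $\sum X_i^\tau\ge v:=x^\tau-1+x^\chi$. Each $X_i^\tau$ is stochastically smaller than a standard exponential variable. The probability is therefore at most $mv^me^{-v}$, and \eqref{eq:nojump} follows from \eqref{eq:Q}.

Distinguishing whether $\min(X_1,X_2)$ exceeds $x^\beta$, we now get
\[
\ov F_2(x)\le2\ov F(x-x^\beta)+2\ov F(x^*)\ov F(x^\beta)+\ov F(x)e^{-x^\chi/2}=(2+o(1))\,\ov F(x)\,.
\]
Thus $F$ is subexponential.

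\smallskip
{\em Step 3: one large step.} Fix $j$ and $t\in\R$, keep the notation of Step 1, and put $d_n=u+(n-1)\E[X]$. We have $\sigma_n^2-\var(X)=O(1/n)$. Proposition~\ref{prop:linnik} and the central limit theorem give
\[
P_n(y):=\P\big(S_{n-1}-\E[S_{n-1}]>sy\big)\sim\ov\Phi(y)\qquad\text{uniformly for }y\le2\la^2\,.
\]
Since $s\la/c=\la^2$, integration of \eqref{eq:q} shows that
\begin{equation}\label{eq:window}
\ov F(x(\theta))=K_n\,w(\theta)\,e^{\la^2\theta^2/2}\,,\qquad 1/A\le\theta\le A\,,
\end{equation}
for a constant $K_n=\ov F(u)e^{O(\la^2)}$. Moreover, $q(x(\theta))\le q(x(A))$ for $A\le\theta\le\la$, and $q(x(\theta))=q(x(1/A))$ for $0\le\theta\le1/A$. Hence, for $0\le\theta\le\la$ and a constant $C$,
\begin{equation}\label{eq:outside}
s\la\,q(x(\theta))\le C\la^2\,,\qquad
\ov F(x(\theta))\le CK_n\exp\Big(\frac{\la^2\theta^2}2-\frac{\la^2\Delta(\theta)^2}2+C\Delta(\theta)\Big)\,.
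\end{equation}
In particular, $\ov F(u)=o(K_n)$. Conditioning on $X_n$, we obtain
\begin{align*}
I_n&:=\P\big(S_n>d_n+ct,\ X_n>x(\la)\big)\\
&\phantom{:}=\int_0^\la s\la\,q(x(\theta))\,\ov F(x(\theta))\,P_n(\la\theta+t/\la)\,d\theta+O(\ov F(u))\,.
\end{align*}
By \eqref{eq:q}, \eqref{eq:window} and Mills' ratio, the integrand is asymptotic to $\la K_nw(\theta)e^{-\theta t}/\sqrt{2\pi}$, uniformly on $[1/A,A]$. By \eqref{eq:outside}, the rest of the integral is at most
\[
C'K_n\int_{[0,\la]\setminus[1/A,A]}\frac{\la^2}{1+\la\theta}\,e^{-\la^2\Delta(\theta)^2/2+C'\Delta(\theta)}\,d\theta=O(K_n)\,.
\]
Therefore $I_n\sim\la K_nT_w(t)/\sqrt{2\pi}$.

\smallskip
{\em Step 4: conclusion.} For large $n$ we have $d_n+ct\ge u$ and $x(\la)\ge u^*$. We split $\{S_n>d_n+ct\}$ according to whether the largest step exceeds $x(\la)$, lies in $(u^*,x(\la)]$, or is at most $u^*$. Bonferroni's inequality for the first part, and \eqref{eq:nojump} with $m=n\le u^{\chi/4}$ for the third, give
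\[
\big|\ov F_n(d_n+ct)-nI_n\big|\le n^2\ov F(u^*)^2+n\ov F(u^*)P_n(\la^2+t/\la)+\ov F(u)e^{-u^\chi/2}\,.
\]
Here $\ov F(u^*)=\ov F(u)e^{O(\la^3)}$ by \eqref{eq:Q}, and $\ov F(u)\le e^{-n^4}$. The right side is thus $O(\ov F(u)e^{-\la^4/3})=o(K_n)$. With $p_n=[\sqrt{2\pi}/(n\la K_n)]\to\infty$ and $c_n=c$ we arrive at
\[
p_n\ov F_n(d_n+c_nt)\to T_w(t)\,,\qquad t\in\R\,.
\]
Hence $G_j\in\Lim(F)$.
\end{proof}

\begin{remark}
This does not conflict with the Gumbel convergence proved in \cite{MY}, Section~4.2, for subexponential $F\in\MDA(\Lambda)$. There $p_n$ is so large that the small steps play no role. In the proof above they deviate from their mean by about $\theta\log n$ standard deviations, and $\nu$ records the weights of the different values of $\theta$.
\end{remark}

\subsection{All limits from one light-tailed distribution}

\begin{theorem}\label{thm:light}
There is a distribution $F\in\MDA(\Lambda)$ on $(0,\infty)$ with $\E[e^{hX}]<\infty$ for all $h\in\R$ and $\Lim(F)=\C$.
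\end{theorem}

We build the hazard rate piece by piece. Each piece serves one value of $n$ and one limit.

\begin{lemma}\label{lem:ext}
Let $n\ge2$ and $\epsilon>0$, let $G$ be elementary, and let $q$ be positive and continuous on $[0,b]$. Then there are $b'\ge b+1$, a continuous extension of $q$ to $[0,b']$, an integer $p\ge n$ and constants $c>0$, $d$ with the following properties. On $[b,b']$ we have $q\ge q(b)$, and $1/q$ has Lipschitz constant at most $\epsilon$. Every $F$ on $(0,\infty)$ with hazard rate $q$ on $[0,b']$ satisfies
\[
\sup_{t\in\R}\big|\P(M_{n,p}\le d+ct)-G(t)\big|\le\epsilon\,.
\]
\end{lemma}
\begin{proof}
Let $A,w$ be as in \eqref{eq:elem}. A change of scale does not affect the Lipschitz constant of $1/q$, and we will be free to take $b'$ as large as we like. So we may assume $q(b)=\theta_0:=1/(2A)$. Put
\[
L=nA+1\,,\qquad\vartheta(y)=\theta_0+\frac{L-y}{n-1}\,.
\]
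Define $\psi\in C^1[0,\infty)$ with $\psi(0)=0$ as follows. On $[0,A]$ let $\psi'(y)=\theta_0+y$. For $y\ge A+1$ let $\psi'(y)$ be the point of $[1/A,A]$ closest to $\vartheta(y)$. On $[A,A+1]$ let $\psi'$ decrease linearly from $\theta_0+A$ to $A$.

The set $\{y:\vartheta(y)\in[1/A,A]\}$ is a compact subinterval of $(A+1,L)$. Choose a positive $C^2$ function $v$ which equals $\vartheta^{1-n}w(\vartheta)$ on this set and $1$ outside $(A+1,L)$. For a large parameter $N$ define
\[
\ov F(b+Ny)=\ov F(b)\,v(y)\,e^{-N\psi(y)}\,,\qquad y\ge0\,.
\]
The hazard rate at $b+Ny$ is $\psi'(y)-v'(y)/(Nv(y))$. For large $N$ it is at least $\theta_0$, and $1/q$ has Lipschitz constant $O(1/N)$ on $[b,\infty)$. We put $d=nb+NL$ and evaluate $\ov F_n(d+t)$ for fixed $t$ as $N\to\infty$.

Let $I>0$ be the minimum of $\Sigma(y)=\sum_{i=1}^n\psi(y_i)$ over all $y\in[0,\infty)^n$ with $\sum y_i\ge L$. A minimizer has $\sum y_i=L$, so some coordinate exceeds $A$. Only one does. Indeed, $\psi'$ is non-increasing on $[A,\infty)$ and strictly decreasing near $A$, so replacing $y_1,y_2>A$ by $A$ and $y_1+y_2-A$ lowers $\Sigma$. Now let $y_1,\ldots,y_{n-1}\in[0,A]$ have mean $\bar y$, and put $y_n=L-(n-1)\bar y$ and $\theta=\theta_0+\bar y=\vartheta(y_n)$. Then
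\begin{equation}\label{eq:Sigma}
\Sigma(y)=I+\frac12\sum_{i<n}(y_i-\bar y)^2+\frac{n-1}2\,\Delta(\theta)^2\,.
\end{equation}
This holds because $\psi$ is quadratic on $[0,A]$ and the derivative of $(n-1)\psi(\bar y)+\psi(y_n)$ with respect to $\theta$ is $(n-1)(\theta-\psi'(y_n))$. In particular, every minimizer has $n-1$ coordinates in $[\theta_0,A-\theta_0]$.

Let $Y_i=(X_i-b)/N$ and $E_k=\{0<Y_i<A\text{ for all }i\ne k\}$. The event $\{S_n>d+t\}$ implies $\sum(Y_i)_+>L+t/N$, and $\P((Y_i)_+\ge y)\le Ce^{-N\psi(y)}$ for $y\ge0$. The level sets of $\Sigma$ are compact. Covering one of them by finitely many small cubes, we find $\eta>0$ such that
\[
\P\big(\{S_n>d+t\}\setminus(E_1\cup\cdots\cup E_n)\big)=O\big(e^{-N(I+\eta)}\big)\,.
\]
For large $N$ the $n$ events $\{S_n>d+t\}\cap E_k$ are disjoint, since $L>nA$. Each has probability
\[
\ov F(b)^nN^{n-1}\int_{(0,A)^{n-1}}\Big(\prod_{i<n}\psi'(y_i)\Big)\,v(y_n+t/N)\,e^{-N\Sigma(y)-t\psi'(y_n)+O(1/N)}\,dy_1\cdots dy_{n-1}\,,
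\]
where $y_n=L-\sum_{i<n}y_i$. We insert \eqref{eq:Sigma} and use as coordinates $\theta$ and the vector $\sqrt N(y_i-\bar y)_{i<n}$, which lies in a space of dimension $n-2$. Dominated convergence gives
\[
\ov F_n(d+t)\sim C_0N^{n/2}e^{-NI}\int_{1/A}^A\theta^{n-1}\,\theta^{1-n}w(\theta)\,e^{-\theta t}\,d\theta=C_0N^{n/2}e^{-NI}\,T_w(t)\,,
\]
where $C_0>0$ does not depend on $N$ or $t$.

With $p=[e^{NI}/(C_0N^{n/2})]$ it follows that $\P(M_{n,p}\le d+t)\to G(t)$, uniformly in $t$ because $G$ is continuous. Fix $N$ so large that the error is at most $\epsilon/2$, $p\ge n$, and the Lipschitz bound holds. Then choose $b'$ large, with $G(b'-d)\ge1-\epsilon/2$. For positive steps, the values $\P(M_{n,p}\le y)$, $y\le b'$, depend only on $q$ restricted to $[0,b']$. So the error remains at most $\epsilon$ after any change of $F$ beyond $b'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
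Start with $q=1$ on $[0,1]$ and run through the pairs $(n,j)$, $n\ge2$, $j\le n$, in lexicographic order. For each pair apply Lemma~\ref{lem:ext} with $G=G_j$ and $\epsilon=1/n$, and then let $1/q$ decrease linearly at rate $1/n$ to half its value. This defines $q$ on $[0,\infty)$, with $q(x)\to\infty$ and $(1/q)'(x)\to0$. Hence $F$ has all exponential moments and belongs to $\MDA(\Lambda)$. By construction, $G_j\in\Lim(F)$ for every $j$. Lemma~\ref{lem:dense} and Theorem~\ref{thm:nec} give $\Lim(F)=\C$.
\end{proof}

\subsection{The role of the two assumptions}\label{subsec:sharp}
In \cite{MY}, Section~2.2, Weibull limits are set aside because a random walk has no fixed upper bound. Theorem~\ref{thm:nec} confirms their absence under its two assumptions. If either one is removed, they can appear.

\begin{example}[Finite variance cannot be dropped]
Let $X=-V$ with $\P(V>y)=1/\log(e+y)$, $y\ge0$. Then $F\in\MDA(\Psi_1)$. For $t>0$ and $y=te^{\sqrt n}$ we have
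\[
\P\big(\max_{i\le n}V_i\le y\big)\sim t\,e^{-\sqrt n-1/2}\,.
\]
Given this event, the variables $V_i/y$ are iid copies of some $\xi_n$ which satisfies
\[
n\,\P(\xi_n>s)\to-\log s\,,\qquad n\,\E[\xi_n;\xi_n\le s]\to s\,,\qquad 0<s\le1\,.
\]
Their sum therefore converges to the Dickman distribution, that is, the infinitely divisible law with L\'evy measure $ds/s$ on $(0,1)$ and no drift. This law is continuous and gives some mass $\kappa>0$ to $[0,1]$. Hence $\P(S_n>-te^{\sqrt n})\sim\kappa te^{-\sqrt n-1/2}$. For $p_n=[e^{\sqrt n+1/2}/\kappa]$ the limit law of $e^{-\sqrt n}M_{n,p_n}$ is $\Psi_1\notin\C$.
\end{example}

\begin{example}[The MDA condition cannot be dropped]
Let $G$ be any non-degenerate distribution. Take a variable with distribution function $G^{1/k}$ and let $Y_k$ be the point of $[-k,k]$ closest to it. Then $k\,\P(Y_k>x)\to-\log G(x)$ for all $x$. Put $\gamma_k=(k!)^3$ and let $F$ be the mixture of the laws of $\gamma_k(Y_k+2k)$, $k\ge1$, with weights $\epsilon_k$ proportional to $\exp(-\gamma_k^2)$. All exponential moments of $F$ are finite.

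Among $n$ steps, those from components $k<n$ add up to at most $3n^2\gamma_{n-1}=o(\gamma_n)$. The probability of two steps from component $n$, or of one from a later component, is $o(\epsilon_n)$. Thus $\epsilon_n^{-1}\P(S_n>\gamma_n(2n+x))\to-\log G(x)$ at continuity points of $G$, and $G\in\Lim(F)$.
\end{example}

\subsection{Some related results}\label{subsec:related}
Gumbel limits for maxima of independent sums under Cram\'er-type or moment conditions go back to Ivchenko \cite{Ivchenko}; see also Anderson, Coles and H\"usler \cite{ACH} and Lebedev \cite{Leb1}. Lebedev \cite{Leb2} obtained Gumbel and Fr\'echet limits for subexponential steps, and \cite{MY} treats both settings by point processes. These papers give sufficient conditions for particular limits. We are not aware of an earlier determination of all limits for steps in an MDA and unrestricted $p_n$.

The competition between a normal deviation and one large step, which we exploit in Theorem~\ref{thm:sub}, was analyzed by A.V.~Nagaev \cite{Nagaev} and Rozovskii \cite{Roz}, and more recently in \cite{BKLP,BBY}, under regularity conditions on the tail. Iksanov, Kabluchko and Wachtel (\cite{IKW}, Theorem~1.5) consider the maximum of independent walks of lengths $1,\ldots,n$. In a boundary case they find Fr\'echet laws with an atom at the left endpoint; these laws belong to $\C$. The distributions in Theorems~\ref{thm:sub} and~\ref{thm:light} are built for the purpose, and we do not determine $\Lim(F)$ for a general given $F$.

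Several ideas in the proofs have classical sources. One distribution with many limits is reminiscent of Doeblin's universal laws for sums (\cite{Feller}, Section XVII.9). The last example adapts Green's observation \cite{Green} that every distribution is a subsequential limit of normalized maxima. Lemma~\ref{lem:exch} is a Choquet--Deny type statement. Exchangeability was used to solve equations of this kind by Alzaid, Rao and Shanbhag \cite{ARS}, and its connection with conditioned sums is developed by Diaconis and Freedman \cite{DF}. The bound \eqref{eq:U} is modeled on the concentration inequalities of Stein's method \cite{CGS}.

\end{document}
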